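# HOW FAR ROOS'S CONJECTURE FAILS: THE ROLE OF THE CONSTRAINT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos conjectured that the parameter $\bar\kappa(\zeta)$ of his full-Newton step infeasible interior-point algorithm equals 1. Gu and Roos obtained values of order $\sqrt n$ by fitting a constraint matrix to a chosen point. We fix the $m\times n$ matrix first and maximize $\bar\kappa(\zeta)$ over the remaining data. Every matrix without a zero column gives $\Omega(\sqrt{n/m})$ for all but an exponentially small fraction of the choices of column signs, and for $m\le n/2$ this order is best possible. For a Gaussian matrix the worst value has, with high probability, the order $\min\{\sqrt n,\sqrt{(n/k)\log(n/k)}\}$, where $k=\min\{m,n-m\}$. For such matrices the conjecture therefore holds up to a constant factor exactly when $k$ is proportional to $n$. If moreover $k\le n^{3/5}$, the largest fixed barrier update that the algorithm tolerates has the order $\sqrt{1+k/\log n}\,/n$. We also compute the exact supremum of $\bar\kappa(\zeta)$ over all matrices.

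**Key words.** linear optimization, infeasible interior-point algorithm, full-Newton step, lower bound, random matrix

**AMS subject classifications.** 90C05, 90C51, 52A23

## 1. Introduction

Let $A\in R^{m\times n}$ have rank $m$, with $1\le m<n$. We study the linear optimization problems

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

Products and quotients of vectors are taken entrywise, $e$ is the vector of ones, and $e_j$ is the $j$th coordinate vector. The data $(b,c,\zeta)$, with $\zeta>0$, are called *admissible* if some optimal solution satisfies $x^*+s^*\le\zeta e$. For such data and $0<\nu\le1$, the equations

$$b-Ax=\nu(b-A\zeta e),\qquad c-A^Ty-s=\nu(c-\zeta e),\qquad xs=\nu\zeta^2e$$

determine a unique positive pair $(x(\nu),s(\nu))$, the *$\nu$-center* [11]. Put

$$\bar\kappa(\zeta)=\sup_{0<\nu\le1}\frac{\sqrt{\|x(\nu)\|^2+\|s(\nu)\|^2}}{\zeta\sqrt{2n}}.$$

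The algorithm of Roos [11] follows these centers and multiplies $\nu$ by a fixed factor $1-\theta$ in each iteration. His analysis shows that if $\hat\kappa\ge\bar\kappa(\zeta)$ and $\theta$ is a small constant multiple of $1/(\hat\kappa\sqrt n)$, then the iterates stay positive and accuracy $\epsilon$ is reached in

$$O\left(\hat\kappa\sqrt n\,\log\frac{\max\{n\zeta^2,\|b-A\zeta e\|,\|c-\zeta e\|\}}{\epsilon}\right)\tag{1.1}$$

Newton steps. He proved $\bar\kappa(\zeta)\le\sqrt{2n}$, and experiments with random problems led him to the following statement.

**Conjecture 1.1** ([11, Conjecture 5.1]). *All admissible data have $\bar\kappa(\zeta)=1$.*

Gu and Roos [5] refuted this with values close to $\sqrt{n/2}$. They choose a center first and build $A$ around it. This leaves open whether the conjecture fails only for special matrices, and what happens for random ones. To address both questions we define

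$$K(A)=\sup\{\bar\kappa(\zeta):\ (b,c,\zeta)\text{ admissible}\}.$$

Taking $\nu=1$ shows that $K(A)\ge1$. Our first result solves the extremal problem (2.3) of [5] and shows that the example given there is asymptotically optimal.

**Theorem 1.2.** *For all $1\le m<n$, the supremum of $K(A)$ over the $m\times n$ matrices of rank $m$ equals $M_*/\sqrt{2n}$, where*

$$M_*=\tfrac12\left(n+1+\sqrt{(n-1)(n+3)}\right).$$

The second result shows that counterexamples need no special structure. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

**Theorem 1.3.** *Let $A$ have no zero column.*

(i) *Some sign matrix $S$ gives $K(AS)\ge(n-m)/\sqrt{8mn}$. This exceeds 1 when $n\ge10m$.*

(ii) *All but a fraction $2\exp(-n/32)$ of the sign matrices give $K(AS)\ge\frac1{23}\sqrt{n/m}$.*

*Conversely, if $n\ge2m$, there is such a matrix $A$ with $K(AS)\le\sqrt{2n/m}$ for every $S$.*

Next let $A$ be *Gaussian*, that is, let its entries be independent and standard normal. The number $m$ may depend on $n$ in any way, and *whp* means with probability tending to 1 as $n\to\infty$. We write $\asymp$ for equality up to absolute constant factors, and put $k=\min\{m,n-m\}$.

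**Theorem 1.4.** *For Gaussian $A$, whp,*

$$K(A)\asymp\min\left\{\sqrt n,\ \sqrt{\frac nk\log\frac nk}\right\}.$$

*Moreover, whp,*

$$K(A)=(1+o(1))\cdot\begin{cases}\sqrt{n/8}&\text{if } k/\log n\to0,\\[4pt] \frac12\sqrt{\frac nk\log\frac nk}&\text{if } k/\log n\to\infty\text{ and }k/n\to0.\end{cases}$$

So a typical matrix with $o(\log n)$ rows comes asymptotically within a factor 2 of the worst case. If $k$ is proportional to $n$, then (1.1) holds with $\hat\kappa=O(1)$ for all admissible data simultaneously, even data chosen with knowledge of $A$.

A large value of $\bar\kappa(\zeta)$ only weakens the upper bound (1.1). Our last result is a lower bound for the algorithm itself. Call $\theta\in(0,1)$ *safe* for $A$ if, for all admissible data and all $\epsilon>0$, the algorithm of [11] with this $\theta$ keeps its iterates positive and terminates.

**Theorem 1.5.** *Let $A$ be Gaussian and $k\le n^{3/5}$. Then, whp,*

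$$\sup\{\theta:\ \theta\text{ safe for }A\}\ \asymp\ \frac1{K(A)\sqrt n}\ \asymp\ \frac1n\sqrt{1+\frac k{\log n}}.$$

We do not know whether the restriction on $k$ is necessary. The theorem makes no claim about adaptively chosen updates.

The closest earlier results are those of [5, 11], and we know of no earlier study of $K(A)$ for a given matrix. The later version [12] of the algorithm retains the order $n$ in its iteration bound. The rate in Theorem 1.4 is that of the theorems of Kashin [8] and Garnaev and Gluskin [2] on Euclidean sections of the $\ell_1$-ball, and our upper bound adapts the proof of those theorems through Gordon's inequality [4]. Our lower bounds do not follow from theirs, because a vector of the null space need not be close to a center. Lemma 2.3 below gives a condition under which it is.

## 2. The extremal problem

As in [5], scaling lets us take $\zeta=1$. Let $L$ be the null space of $A$, and put

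$$\hat x=\nu e+(1-\nu)x^*,\qquad\hat s=\nu e+(1-\nu)s^*.$$

We call a positive pair $(x,s)$ *$\nu$-feasible* if

$$x-\hat x\in L,\qquad s-\hat s\in L^\perp.\tag{2.1}$$

The $\nu$-center is the $\nu$-feasible pair with $xs=\nu e$. Every pair $x^*,s^*\in[0,1]^n$ with $x^*s^*=0$ occurs, since we may take $b=Ax^*$ and $c=s^*$. Thus $K(A)$ depends only on $L$, and it is unchanged when $L$ and $L^\perp$ are interchanged.

Define an increasing function $h$ by $h(M)=M$ for $0<M\le1$ and $h(M)=M+1/M-1$ for $M\ge1$. Then $h(M_*)=n$ and $n<M_*<n+1$.

**Lemma 2.1.** *Let $(x,s)$ be a $\nu$-center and $M_i=\max\{x_i,s_i\}$. Then*

$$\sum_ih(M_i)\le n,\qquad\sum_i(M_i-2)_+\le|\{i:\ s_i>\hat s_i\}|.$$

*Proof.* Put $\phi_i=-(x_i-\hat x_i)(s_i-\hat s_i)/\nu$. By (2.1), $\sum\phi_i=0$. For the first inequality it suffices to show $1+\phi_i\ge h(M_i)$. By symmetry assume $\hat s_i=\nu$. Then

$$1+\phi_i=x_i+\hat x_i(1/x_i-1),\qquad\nu\le\hat x_i\le1.$$

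If $x_i\ge1$, then $M_i=x_i$ and we use $\hat x_i\le1$. If $x_i<1$, then $\hat x_i\ge\nu$ gives $1+\phi_i\ge1+(1-x_i)(s_i-1)$. For $s_i\le1$ this is at least $M_i$. For $s_i>1$ it is at least $h(s_i)$, because $x_i\le1/s_i$.

In particular $\phi_i\ge M_i-2$ and $\phi_i>-1$. Hence

$$\sum(M_i-2)_+\le\sum(\phi_i)_+=\sum(-\phi_i)_+\le|\{i:\phi_i<0\}|.$$

If $\phi_i<0$, then $x_i-\hat x_i$ and $s_i-\hat s_i$ have the same sign. This sign is positive, since $\hat x_i\hat s_i\le\nu=x_is_i$. ∎

*Proof of Theorem 1.2.* For the upper bound, by Lemma 2.1 it is enough to show

$$x_i^2+s_i^2\le(M_*^2/n)\,h(M_i).$$

If $M_i\le1$, this follows from $x_i^2+s_i^2\le2M_i$ and $M_*^2/n>2$.

Let $M_i>1$. Every $h(M_j)$ is at least $\sqrt\nu$, so $h(M_i)\le n-\sqrt\nu$. As $h$ is 1-Lipschitz, $M_i\le M_*-\sqrt\nu$. On $[1,\infty)$ the function $\psi(M)=M^2/h(M)$ has derivative $1+(2M-1)/(M^2-M+1)^2\ge1$. Therefore

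$$\frac{x_i^2+s_i^2}{h(M_i)}\le\psi(M_i)+\nu^2\le\psi(M_*)-\sqrt\nu+\nu^2\le\frac{M_*^2}{n}.$$

For the lower bound we use the construction of [5], with $x^*=e_1$ and $s^*=0$ in place of small vectors. Let $\nu<1$ and $x_i=s_i=\sqrt\nu$ for $i>1$. Define $x_1>1$ and $s_1=\nu/x_1$ by

$$(x_1-1)^2/x_1=(n-1)(1-\sqrt\nu)^2.$$

Then $\sum\phi_i=0$, so the nonzero vectors $x-\hat x$ and $s-\hat s$ are orthogonal. Some subspace $L$ of dimension $n-m$ contains the first and is orthogonal to the second. For this $L$ the pair $(x,s)$ is the $\nu$-center, and $x_1\to M_*$ as $\nu\to0$. ∎

Table 2.1 shows that the conjecture already fails for $n=2$.

| | $n=2$ | $n=40$ | $n=160$ | $n=640$ |
|---|---|---|---|---|
| largest value reported in [5] | – | 4.114 | 8.206 | 16.389 |
| supremum | 1.309 | 4.581 | 9.000 | 17.916 |

*Table 2.1. Values of $\bar\kappa(\zeta)$, rounded to three decimals.*

From now on $L$ is given, and we need a way to produce centers for it.

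**Lemma 2.2.** *Let $(x,s)$ be $\nu$-feasible. Put $v=\sqrt{xs/\nu}$, $d=x/v$ and $t=x(\nu)/d$. Then*

$$\sum_iv_i(t_i-1)^2/t_i=\|e-v\|^2.$$

*Proof.* The vectors $x(\nu)-x=d(t-v)$ and $s(\nu)-s=\nu(t^{-1}-v)/d$ are orthogonal. Expand $\sum(t_i-v_i)(t_i^{-1}-v_i)=0$. ∎

We call $(z,w)$ a *certificate* for $A$ if

$$z\in L,\qquad w\in L^\perp,\qquad z\ge0,\qquad z(e-w)\le e.$$

The last condition puts no upper bound on $z_i$ when $w_i\ge1$.

**Lemma 2.3.** *Let $(z,w)$ be a certificate. For each sufficiently small $\nu$ there are admissible data, depending on $\nu$ and with $x^*=0$, such that $x(\nu)/(z+\nu e)\to e$ and $zs^*\to0$ as $\nu\to0$. In particular,*

$$K(A)\ge\|z\|/\sqrt{2n}.$$

*Proof.* Put $\hat s_i=\nu(1/z_i+w_i)$ if $z_i>0$, and $\hat s_i=1$ otherwise. For small $\nu$ we have $\nu e\le\hat s\le e$. So $s^*=(\hat s-\nu e)/(1-\nu)$ lies in $[0,1]^n$, and $zs^*\to0$.

For small $\nu$ the pair $x=z+\nu e$, $s=\hat s-\nu w$ is $\nu$-feasible. Here $x_is_i/\nu$ equals $1+\nu/z_i$ if $z_i>0$, and $1-\nu w_i$ otherwise. Thus $v\to e$, and Lemma 2.2 gives $t\to e$. Finally, $x(\nu)/x=t/v$. ∎

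## 3. Counterexamples from arbitrary matrices

We prove Theorem 1.3. The certificates will come from the Lagrange multipliers of a concave minimization problem.

Let $a_1,\dots,a_n$ be the columns of $A$. None is zero, so some $y$ has $a_j^Ty\ne0$ for all $j$. After changing column signs, which does not affect the assertions, we may assume that $A^Ty\ge e$ has a solution.

*Proof of (i).* Let $w$ minimize the coercive function $\sum\log(1+w_j)$ over $\{w\in L^\perp:w\ge e\}$, and put $\xi=e/(e+w)$. The constraints are linear, so the KKT conditions hold. They give $\eta\ge0$, supported on $\{i:w_i=1\}$, with $A\eta=A\xi$. By Carathéodory's theorem we may assume that the support $B$ of $\eta$ has at most $m$ elements. We have

$$e^T\eta=w^T\eta=w^T\xi=\sum\frac{w_j}{1+w_j}\ge\frac n2.$$

Put $S_{jj}=1$ if $\eta_j>\xi_j$, and $S_{jj}=-1$ otherwise. Let $z=S(\eta-\xi)\ge0$. In the first case $(Sw)_j\ge1$. In the second, $z_j\le\xi_j=1/(1-(Sw)_j)$. So $(z,Sw)$ is a certificate for $AS$.

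Since $\xi_i=1/2$ on $B$, we get $\sum_{i\in B}z_i\ge(n-m)/2$. Hence $\|z\|\ge(n-m)/(2\sqrt m)$, and Lemma 2.3 applies. ∎

*Proof of (ii).* As $K\ge1$, we may assume $n>529m$. Choose $S$ uniformly at random and let $J=\{j:S_{jj}=1\}$. We begin with a sampling argument of the kind used in [7].

Put $U(y)=\{j:a_j^Ty<1\}$. Multiplying $y$ by a factor slightly larger than 1 preserves $U(y)$ and moves $y$ off all the hyperplanes $a_j^Ty=1$. So the number of sets $U(y)$ is at most the number of cells of this arrangement, which is at most $(3n/m)^m\le\exp(0.014n)$.

A fixed set of size at least $n/4$ misses $J$ with probability at most $2^{-n/4}$. By Hoeffding's inequality, $|J|>5n/8$ has probability at most $\exp(-n/32)$. Thus, with probability at least $1-2\exp(-n/32)$, we have $|J|\le5n/8$, and every $U(y)$ disjoint from $J$ has fewer than $n/4$ elements. Fix such an $S$.

The polyhedron

$$W=\{w=SA^Ty:\ y\in R^m,\ w_i\ge1\text{ for }i\in J\}$$

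is nonempty. If $w=SA^Ty\in W$, then $U(y)$ misses $J$, and $w_j\le-1$ outside $J\cup U(y)$. So every $w\in W$ has at least $n/8$ entries that are at most $-1$.

Now minimize $\sum\log(1+t_j)$ subject to $w\in W$, $t\ge0$ and $t+w\ge0$. The feasible vectors $t$ form a polyhedron on which the objective is coercive. So a minimizer exists, and it has $t=(-w)_+$. The KKT conditions give $\xi,\eta\ge0$ with $AS(\xi+\eta)=0$ and the following properties:

- $\eta$ is supported on $\{i\in J:w_i=1\}$;
- $\xi_j\le1/(1+t_j)$, with equality if $w_j<0$;
- $\xi_j=0$ if $w_j>0$.

As before, we may assume that $\eta$ has at most $m$ nonzero entries. The pair $(\xi+\eta,w)$ is a certificate for $AS$, and

$$e^T\eta=-w^T\xi=\sum\frac{t_j}{1+t_j}\ge\frac n{16}.$$

Lemma 2.3 gives $K(AS)\ge n/(16\sqrt{2mn})\ge\frac1{23}\sqrt{n/m}$. ∎

*Proof of the converse.* Partition the indices into $m$ blocks with sizes between 2 and $n/m+1$. Let the rows of $A$ be the indicator vectors of the blocks. For every $S$ the equations of the center split into blocks. Applying Theorem 1.2 to each block gives

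$$\|x(\nu)\|^2+\|s(\nu)\|^2\le m(n/m+2)^2\le4n^2/m.\qquad∎$$

By interchanging $L$ and $L^\perp$, parts (i) and (ii) also hold with $n-m$ in place of $m$, under the hypothesis that no $e_j$ lies in the row space of $A$.

## 4. Gaussian matrices

The null space of a Gaussian matrix is a uniformly distributed subspace, and so is its orthogonal complement. We may therefore assume $m=k\le n/2$. Throughout, $0<\delta\le1/10$ is fixed. We use three known facts.

**(F1)** (Gordon [4], with Gaussian concentration.) Let $T$ be a closed subset of the unit sphere, and let $\omega(T)=\mathbf E\max_{u\in T}g^Tu$ for a standard normal vector $g$. If $\omega(T)\le\sqrt{k-1}-t$ with $t>0$, then a uniformly random subspace of codimension $k$ meets $T$ with probability at most $\exp(-t^2/2)$.

**(F2)** (Vapnik and Chervonenkis [13].) For $n$ independent, identically distributed points in $R^k$ with $k=o(n)$, the empirical frequencies of halfspaces converge in probability to their measures, uniformly over all halfspaces. So if $k=o(n)$, then whp no vector $A^Ty$ has more than $(\frac12+\delta)n$ positive entries.

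**(F3)** There is a constant $C_\delta$ such that for $N\ge C_\delta k$, with probability at least $1-1/N$, the convex hull of $N$ independent standard normal points in $R^{k-1}$ contains the ball of radius $(1-\delta)\sqrt{2\log(N/k)}$ about 0.

Inclusions like (F3) go back to Gluskin [3]; see also [6]. The stated constant follows from the $\varepsilon$-net theorem [7, 1], used as in [9]. That theorem says that for $N\ge k$ and $\beta N\ge8$, the points meet every halfspace of measure greater than $\beta$, except with probability $2(6N/k)^k2^{-\beta N/2}$. For $\beta=(4k/N)\log_2(6N/k)$ this probability is at most $1/N$. The outer halfspaces tangent to the stated ball have measure $(k/N)^{(1-\delta)^2+o(1)}$ as $N/k\to\infty$, which eventually exceeds $\beta$. A convex set that meets all these halfspaces contains the ball.

*Proof of the upper bounds in Theorem 1.4.* Let $N$ be a deterministic number that whp bounds the number of positive entries of every vector in $L^\perp$. We can always take $N=n$. If $k=o(n)$, we can take $N=(\frac12+\delta)n$ by (F2).

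By Lemma 2.1 every center has $\sum(M_i-2)_+\le N$. Also $\min\{x_i,s_i\}\le1$. Hence

$$\sqrt{\|x\|^2+\|s\|^2}\le N+3\sqrt n.$$

This proves both the order bound for $k\le\log n$ and the sharp bound for $k=o(\log n)$.

Now let $k>\log n$. Put

$$\tau=\sqrt{2\log\frac n{\delta^2k}},\qquad R=\frac{\tau N+2n}{(1-3\delta)\sqrt k}.$$

Let $T$ be the set of vectors of norm 1 of the form $f+f'$, where $\|f\|_1\le N/R$, $\|f\|\le1$ and $\|f'\|_\infty\le2/R$. For these vectors,

$$g^T(f+f')\le\tau\|f\|_1+\|(|g|-\tau e)_+\|+2\|g\|_1/R.$$

Since $\mathbf E(|g_1|-\tau)_+^2\le\exp(-\tau^2/2)$, we get

$$\omega(T)\le(\tau N+2n)/R+\delta\sqrt k=(1-2\delta)\sqrt k.$$

By (F1), whp $L$ misses $T$.

For any center, write $x-\hat x=f+f'$ with $f=(x-2e)_+$. Then $\|f\|_1\le N$, $\|f\|\le\|x-\hat x\|$ and $\|f'\|_\infty\le2$. If $\|x-\hat x\|\ge R$, normalizing $x-\hat x$ would give a point of $L\cap T$. So $\|x\|\le R+\sqrt n$ for all centers.

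The same argument applies to $L^\perp$, with codimension $n-k\ge n/2$ and $N=n$. It gives $\|s\|=O_\delta(\sqrt n)$. Thus, whp,

$$K(A)\le R/\sqrt{2n}+O_\delta(1).$$

For the order bound take $\delta=1/10$ and $N=n$. For the sharp bound take $N=(\frac12+\delta)n$ with $\delta$ arbitrarily small. ∎

We turn to the lower bounds. Let $g^T$ be the first row of $A$, and let $G$, with columns $G_i$, consist of the other $k-1$ rows. (For $k=1$ every $G_i$ is the zero vector of $R^0$.) For a parameter $\lambda>0$ put

$$w=\lambda g,\qquad I=\{i:1\le w_i\le1+\delta\},\qquad\xi_j=\begin{cases}1/(1-w_j),&w_j<0,\\0,&w_j\ge0.\end{cases}$$

These objects are independent of $G$. We will use two properties:

$$-w^T\xi\ge(\tfrac12-\delta)n,\qquad\|G\xi\|\le\delta n,\tag{4.1}$$

$$\operatorname{conv}\{G_i:i\in I\}\text{ contains the ball of radius }\rho\text{ about }0,\text{ where }\rho\ge2.\tag{4.2}$$

The terms $-w_j\xi_j$ are independent, lie in $[0,1]$ and increase with $\lambda$. Their mean tends to $1/2$ as $\lambda\to\infty$. Also $\|\xi\|\le\sqrt n$, so whp $\|G\xi\|\le\sqrt n(\sqrt k+2\sqrt{\log n})$. Hence (4.1) holds whp once $\lambda$ and $n/k$ exceed constants that depend only on $\delta$.

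Under (4.2), every $p\in R^{k-1}$ equals $G\eta$ for some $\eta\ge0$ supported on $I$ with $e^T\eta\le\|p\|/\rho$. We say that such an $\eta$ *represents* $p$.

**Lemma 4.1.** *Assume (4.1) and (4.2). Let $q\ge0$ be nonzero and supported on $\{i:w_i\ge1\}$, with $Gq=0$. Then there is a certificate $(z,w)$ with $z=\xi+\eta+\alpha q$, where $\eta\ge0$ is supported on $I$ and*

$$(\tfrac12-2\delta)n\le\alpha\,w^Tq\le n.$$

*Proof.* Let $\eta$ represent $-G\xi$. Then $0\le w^T\eta\le\delta n$. Define $\alpha$ by $\alpha w^Tq=-w^T\xi-w^T\eta$. Then $Gz=0$ and $w^Tz=0$, so $z\in L$. Where $z_i>0$, either $w_i\ge1$ or $z_i(1-w_i)=1$. ∎

*Proof of the lower bounds in Theorem 1.4.* Take for $\lambda$ a large constant depending on $\delta$. Then whp $|I|$ is at least a positive constant times $n$. If $n/k$ exceeds a constant depending on $\delta$, then whp (4.1) holds, and (F3) gives (4.2) with

$$\rho=(1-2\delta)\sqrt{2\log(n/k)}.$$

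Each column satisfies $\|G_i\|\le\sqrt k$ with probability at least $1/2$, so whp some $i\in I$ does. Let $q$ be $e_i$ plus a vector representing $-G_i$. Then $Gq=0$, $q_i\ge1$ and $w^Tq\le(1+\delta)(1+\sqrt k/\rho)$. The certificate of Lemma 4.1 has $z_i\ge\alpha$. By Lemma 2.3,

$$K(A)\ge\frac{1-4\delta}{1+\delta}\cdot\frac{\sqrt{n/8}}{1+\sqrt k/\rho}.$$

Taking $\delta$ arbitrarily small gives both sharp bounds. Taking $\delta=1/10$ gives the order bound when $n/k$ exceeds an absolute constant. For smaller $n/k$ it follows from $K(A)\ge1$. ∎

## 5. Failure of the full step

We recall the algorithm of [11] for $\zeta=1$. It starts at $x=s=e$ with $\nu=1$. Each iteration begins with a $\nu$-feasible pair for which $v=\sqrt{xs/\nu}$ satisfies

$$\tfrac12\|v-v^{-1}\|\le\tfrac18.\tag{5.1}$$

It takes the full step defined by

$$A\Delta x=\theta\nu(b-Ae),\quad A^T\Delta y+\Delta s=\theta\nu(c-e),\quad s\Delta x+x\Delta s=\nu e-xs.\tag{5.2}$$

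It then replaces $\nu$ by $(1-\theta)\nu$ and restores (5.1) by centering steps. It stops when $x^Ts$ and both residual norms are below $\epsilon$. The steps are symmetric in $x$ and $s$, so we may again assume $m=k$.

Let $k\le n^{3/5}$, and put

$$r=1+k/\log n,\qquad V=n/\sqrt r.$$

By Theorem 1.4, whp $K(A)\sqrt n\asymp V$. By the result of Roos quoted at (1.1), a constant multiple of $1/V$ is safe. To prove Theorem 1.5 it remains to show that every safe $\theta$ is $O(1/V)$. We will construct data for which one entry of the scaled step has size at least of order $\theta V$.

We use the notation of Section 4 with $\lambda=n^{1/3}$. The constant $\delta$ is chosen below, and $n$ is taken large after that choice. The following statements hold whp.

- Property (4.1) holds, and some index $j$ has $w_j\ge\lambda$. We fix this $j$.
- Property (4.2) holds with $\rho=\frac14\sqrt{\log n}$. This follows from (F3), because $|I|\ge\delta n^{2/3}/5$ and hence $|I|/k\ge\delta n^{1/15}/5$.
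- All columns satisfy $\|G_i\|\le\sqrt k+2\sqrt{\log n}\le9\rho\sqrt r$.

We assume these from now on, and read $0/0$ as 0.

**Lemma 5.1.** *If $\|p\|\le\rho$, there are vectors $0\le q\le\tilde q$ supported on $I$ with*

$$Gq=p,\qquad e^Tq=\tfrac43,\qquad G\tilde q=0,\qquad e^T\tilde q\le\tfrac92,\qquad\|q/\tilde q\|\le74\sqrt r.$$

*Proof.* We iterate Maurey's sampling argument [10]. Write a point of the ball as a convex combination of the $G_i$, $i\in I$, and average $\lceil36^2r\rceil$ independent samples drawn with these weights. The mean squared error is at most $\rho^2/16$. So the point lies within $\rho/4$ of $G\pi$ for some probability vector $\pi$ on $I$ with at most $37^2r$ nonzero entries.

Start with $p_0=p$. Choose such a vector $\pi_\ell$ for $p_\ell$, and put $p_{\ell+1}=4(p_\ell-G\pi_\ell)$, which again lies in the ball. Let

$$q=\sum_{\ell\ge0}4^{-\ell}\pi_\ell,\qquad q^\circ=\sum_{\ell\ge0}2^{-\ell}\pi_\ell.$$

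Then $Gq=p$ and $e^Tq=4/3$. The entries of $4^{-\ell}\pi_\ell/q^\circ$ are at most $2^{-\ell}$, so $\|q/q^\circ\|\le74\sqrt r$. Finally, $e^Tq^\circ=2$ and $\|Gq^\circ\|\le5\rho/2$. Let $\tilde q$ be $q^\circ$ plus a vector representing $-Gq^\circ$. ∎

**Lemma 5.2.** *There are a certificate $(z,w)$ of the form given in Lemma 4.1 and a vector $u\in L$, with support contained in that of $z$, such that*

$$e^Tu\ge\tfrac12,\qquad\|u/z\|\le3040/V,\qquad z_jw_j\le V.$$

*The support of $z$ lies in $I\cup\{j\}\cup\{i:w_i<0\}$.*

*Proof.* Apply Lemma 5.1 to $p=0$ and to $p=-G_j/(9\sqrt r)$. Call the results $q^0,\tilde q^0$ and $q^1,\tilde q^1$. Put

$$q'=e_j+9\sqrt r\,q^1,\qquad H=w^Tq'.$$

Then $Gq'=0$ and $H\ge w_j\ge n^{1/3}$. Since $k\le n^{3/5}$, we have $\sqrt r/H\to0$. Define

$$u=\frac{q^0}{w^Tq^0}-\frac{q'}H,\qquad q=\tilde q^0+\tilde q^1+\frac{q'}{H\sqrt r}.$$

We have $Gu=0$ and $w^Tu=0$, so $u\in L$. Also

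$$e^Tu\ge\frac1{1+\delta}-\frac{1+12\sqrt r}H\ge\frac12.$$

Apply Lemma 4.1 to $q$. As $1\le w^Tq\le11$, we get $n/40\le\alpha\le n$. Since $j\notin I$, we have $z_j=\alpha/(H\sqrt r)$, and so $z_jw_j\le V$. From $z\ge\alpha q$ we obtain

$$\|u/z\|\le\frac1\alpha\left(\|q^0/\tilde q^0\|+\sqrt r+\frac{9\sqrt r}H\|q^1/\tilde q^1\|\right)\le\frac{76\sqrt r}\alpha\le\frac{3040}V.\qquad∎$$

*Proof of Theorem 1.5.* Let $\theta$ be safe. Keeping $A$ fixed, take $\nu=(1-\theta)^\ell$ with $\ell$ large, and use the data that Lemma 2.3 assigns to the certificate of Lemma 5.2.

Condition (5.1) implies $\|e-v\|\le1/4$. So at the start of every iteration $x^Ts$ is at least $9n/16$ times the current parameter. With $\epsilon=\nu/2$ the algorithm therefore performs an iteration with parameter $\nu$. Let $(x,s)$ be the pair at its start, and put $d=x/v$.

Lemma 2.2 gives $(t_i-1)^2/t_i\le1/12$, that is, $3/4\le x_i(\nu)/d_i\le4/3$. By Lemma 2.3, for large $\ell$,

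$$\tfrac12(z+\nu e)\le d\le2(z+\nu e),\qquad\|ds^*\|\le1.\tag{5.3}$$

Let $P$ be the orthogonal projection onto $d^{-1}L$. Its kernel is $dL^\perp$. Put $f=Pd$. We claim that $|f_j|$ is at least a constant times $V$.

First, $u/d$ lies in the range of $P$. Hence, for an absolute constant $\gamma>0$,

$$\|f\|\ge\frac{e^Tu}{\|u/d\|}\ge\frac1{4\|u/z\|}\ge\gamma V.$$

Second, $P(dw)=0$, so

$$\|f\|^2=f^T\big(d(e-w)\big).\tag{5.4}$$

By (5.3), and up to terms that vanish as $\nu\to0$, the entries of $d(e-w)$ are bounded in absolute value by $2V$ at the index $j$, by $2\delta z_i$ on $I$, by 2 where $w_i<0$, and by 0 elsewhere. Lemma 2.3 and Theorem 1.4 give $\|z\|\le\sqrt{2n}\,K(A)\le CV$, with $C$ absolute.

So for large $\ell$ the $j$th entry has absolute value at most $3V$, and the other entries together have norm at most $2\delta CV+3\sqrt n$. Choose $\delta=\min\{1/10,\gamma/(8C)\}$. Since $\sqrt n=o(V)$, this norm is at most $\gamma V/2\le\|f\|/2$. Now (5.4) gives $3V|f_j|\ge\|f\|^2/2$, and hence

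$$|f_j|\ge\gamma^2V/6.\tag{5.5}$$

It remains to examine the step. Put $d_x=\Delta x/d$ and $d_s=d\Delta s/\nu$. Since $x^*=0$, system (5.2) says that

$$d_x+\theta\nu d^{-1}\in d^{-1}L,\qquad d_s+\theta d(e-s^*)\in dL^\perp,\qquad d_x+d_s=v^{-1}-v.$$

With $Q$ the projection complementary to $P$, this yields

$$d_x=P(v^{-1}-v)+\theta f-\theta P(ds^*)-\theta Q(\nu d^{-1}).$$

By (5.3), $\|\nu d^{-1}\|\le2\sqrt n$. Together with (5.1), (5.3) and (5.5), this gives

$$|(d_x)_j|\ge\theta\left(\gamma^2V/6-3\sqrt n\right)-\tfrac14.$$

The new iterates are $d(v+d_x)$ and $\nu(v^{-1}-d_x)/d$. Both are positive because $\theta$ is safe. Hence $|(d_x)_j|<\max\{v_j,1/v_j\}\le4/3$. For large $n$ it follows that $\theta\le12/(\gamma^2V)$. ∎
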